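# Sharp Learning Guarantees for Conditionally Strongly Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally strongly log-concave (CSLC) models describe a high-dimensional field scale by scale, with exponential families fitted by score matching. Their existing learning guarantee needs more samples than parameters and measures approximation in Fisher divergence. It also assumes a moment bound that no CSLC target satisfies. We remove these restrictions and determine the worst-case risk of score matching. Our bounds hold for arbitrary targets and every sample size $n\ge1$. They are governed by $\delta=\epsilon^\star+m/n$, where $m$ is the number of parameters and $\epsilon^\star$ is the smallest Kullback–Leibler error in the model. At fixed condition number, the error at the observed coarse fields is $O(\delta)$ for regular potentials and $O(\delta+\sqrt{d\delta})$ for arbitrary potentials in dimension $d$. The same rates hold at new coarse fields when the empirical Gram matrix dominates a constant multiple of its expectation. In that case we prove a lower bound that matches in every parameter, up to a universal constant. For local wavelet models, one image suffices to reach an excess error of order $1/d$ per pixel, even when the field has long-range dependencies.

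## 1 Introduction

Scientific datasets often consist of a few very large images. A learning guarantee for such data should improve with the size of the images. It should also tolerate long-range dependencies and an inexact model. Guth, Lempereur, Bruna and Mallat (2023) proposed to factorize the distribution of a field into strongly log-concave conditionals, each learned by score matching (Hyvärinen, 2005). This paper shows that their method has all three properties, and identifies its exact statistical cost.

**Guarantees for score matching.** Koehler et al. (2023) bound the Kullback–Leibler (KL) error of a well-specified model by a log-Sobolev constant times a Rademacher complexity, typically of order $n^{-1/2}$. Their comparison with maximum likelihood is asymptotic, as is that of Pabbaraju et al. (2023). Smedira et al. (2026) give finite-sample parameter recovery for well-specified polynomial energies, with a number of samples polynomial in the dimension. Cui et al. (2024) use locality to obtain a sample complexity that is nearly independent of the dimension. Nonparametric rates in Fisher divergence are proved by Sriperumbudur et al. (2017).

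**Learning from one field.** Almeida and Gidas (1993) established consistency and asymptotic normality of a precursor of score matching for Markov random fields. For Ising models, Chatterjee (2007) and Dagan et al. (2021) proved single-sample guarantees for pseudo-likelihood that remain valid outside the high-temperature regime. We are not aware of a non-asymptotic counterpart for score matching.

**Conditionally strongly log-concave models.** The closest result is Theorem 2.1 of Guth et al. (2023). It bounds the KL error by $(1+t)\ell(\theta^\star)/\alpha$, where $\ell(\theta^\star)$ is the best score-matching loss and $\alpha$ is the strong convexity of the energy. It requires $n>m$, a small-ball condition, and almost sure bounds on the derivatives of the potentials. We need none of these. We also replace $\ell(\theta^\star)/\alpha$ by a multiple of the best KL error, which can be small even when the Fisher divergence is infinite.

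Section 2 gives upper and lower bounds for one conditional factor. Section 3 applies them to wavelet models. Our contributions are:

- KL oracle inequalities for score matching, for every target and every sample size (Theorems 2.1 and 2.2).
- A matching lower bound in the sample size, the dimension, the number of parameters, the condition number, the roughness of the potentials and the approximation error (Theorem 2.3).
- A guarantee from a single image, with no mixing assumption (Theorem 3.1).

## 2 Score Matching for CSLC Exponential Families

Section 2.1 defines the estimator. Sections 2.2 and 2.3 bound its error, and Section 2.4 shows that the bounds are sharp. Proofs are in Appendix A. The letters $C$ and $c$ denote positive universal constants.

### 2.1 Conditional Models and Estimator

Successive orthogonal splittings $x_{j-1}=G_j^{\mathrm T}x_j+\bar G_j^{\mathrm T}\bar x_j$ give $p(x_0)=p(x_J)\prod_jp(\bar x_j|x_j)$. KL errors add over the factors, so we fix one scale and write $x=x_j$ and $y=\bar x_j\in\mathbb R^d$. Derivatives are taken in $y$. The target is any law $p$ whose conditionals $p(y|x)$ have densities.

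**Model.** Let $p_\theta(y|x)\propto e^{-E_\theta(x,y)}$, with $E_\theta=E_0+F_\theta$ and $F_\theta=\theta^{\mathrm T}\Phi$ for $\theta\in\mathbb R^m$. The fixed energy $E_0$ may be zero. The functions $E_0$ and $\Phi$ are $C^2$ in $y$ with bounded Hessians, and we set
$$M(u)=\sup_{x,y}\|\nabla^2F_u(x,y)\|_{\rm op}.$$
Let $\Theta$ be a closed convex set of parameters such that
$$\alpha\,\mathrm{Id}\preceq\nabla^2E_\theta(x,y)\preceq\beta\,\mathrm{Id}\quad\text{for all }x,y,\tag{1}$$
with $\alpha>0$. Write $\kappa=\beta/\alpha$. We call the target *CSLC* if $-\log p(y|x)$ is $C^2$ and satisfies the bounds (1). This is assumed only where stated.

**Errors.** Define
$$\epsilon_x(\theta)=\mathrm{KL}\big(p(\cdot|x)\,\|\,p_\theta(\cdot|x)\big),\qquad\epsilon(\theta)=\mathbb E_x\epsilon_x(\theta),\qquad\epsilon^\star=\inf_\Theta\epsilon .$$
The score-matching loss is $\ell(\theta)=\frac12\mathbb E|\nabla E_\theta+\nabla\log p|^2$. On $\Theta$, the log-Sobolev inequality gives $\epsilon\le\ell/\alpha$.

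**Estimator.** Given i.i.d. samples $(x^i,y^i)_{i\le n}$ of $p$, let $\hat\theta$ be any measurable minimizer over $\Theta$ of
$$\hat\ell(\theta)=\frac1n\sum_{i=1}^n\Big(\frac12|\nabla E_\theta|^2-\Delta E_\theta\Big)(x^i,y^i).$$
This is a convex quadratic. Its Hessian is the Gram matrix $\hat H=\frac1n\sum_i(\nabla\Phi\nabla\Phi^{\mathrm T})(x^i,y^i)$. We write $\|u\|_{\hat H}^2=u^{\mathrm T}\hat Hu$ and $H=\mathbb E\hat H$.

**Roughness.** The *roughness* $\hat\Lambda$ of the potentials is the smallest number such that
$$\frac1n\sum_i\|\nabla^2F_u(x^i,y^i)\|_F^2\le\hat\Lambda\,\|u\|_{\hat H}^2\quad\text{for all }u.$$
It is a generalized eigenvalue that can be computed from the data. To cover potentials of unbounded roughness, we use the remainder
$$R_\Lambda=\sup_{M(u)\le\beta}\Big\{\frac1{\Lambda n}\sum_i\|\nabla^2F_u(x^i,y^i)\|_F^2-\|u\|_{\hat H}^2\Big\}.$$
It vanishes when $\hat\Lambda\le\Lambda$, and it always satisfies
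$$0\le R_\Lambda\le d\beta^2/\Lambda.\tag{2}$$

### 2.2 Learning Guarantees at Every Sample Size

When $H$ is finite, let $\hat\gamma$ be the largest number in $[0,1]$ such that $\hat H\succeq\hat\gamma H$. Define the empirical approximation error
$$\hat\epsilon(\theta)=\max\Big(0,\frac1n\sum_i\log\frac{p(y^i|x^i)}{p_\theta(y^i|x^i)}\Big).$$
It is zero if $p=p_\theta$, and $\mathbb E\hat\epsilon(\theta)\le\epsilon(\theta)+1/n$ in general.

**Theorem 2.1 (Oracle inequalities).** *Let $n\ge1$, $t\ge0$ and $\Lambda\ge\beta$, and suppose that $H$ is finite.*

*(a) For any target and any $\theta\in\Theta$, with probability at least $1-e^{-t}$,*
$$\|\hat\theta-\theta\|_{\hat H}^2\le B:=C\Lambda\Big(\hat\epsilon(\theta)+\frac{m+t}n\Big)+CR_\Lambda,\qquad\epsilon(\hat\theta)\le2\kappa\,\epsilon(\theta)+\frac{B}{\alpha\hat\gamma}.$$

*(b) Suppose that $\log p(y|x)$ is $C^2$ in $y$ with $\|\nabla^2\log p\|_{\rm op}\le\beta$, and that $H$ is invertible. Suppose that $\ell$ is finite and that its minimizer $\theta^\star$ over $\mathbb R^m$ lies in $\Theta$. Let $\hat b$ be the sample mean of the centered vector $b=H^{-1/2}\nabla\Phi\,(\nabla E_{\theta^\star}+\nabla\log p)$. With probability at least $1-e^{-t}$,*
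$$\|\hat\theta-\theta^\star\|_{\hat H}^2\le B':=C\Lambda\frac{m+t}n+CR_\Lambda+C\frac{|\hat b|^2}{\hat\gamma},\qquad\epsilon(\hat\theta)\le\frac{\ell(\theta^\star)}\alpha+\frac{B'}{\alpha\hat\gamma}.$$

Part (a) shows that score matching competes with the best KL approximation, even if the target has no score. Part (b) has the form of the theorem of Guth et al., with leading constant one. Its extra term is the usual misspecification variance of least squares, with $\mathbb E|\hat b|^2=\mathbb E|b|^2/n$.

For a well-specified model with $\hat\Lambda\le\Lambda$ and $\hat\gamma\ge c$, the error is at most $C(\Lambda/\alpha)(m+t)/n$, whatever the dimension. The earlier proof leads instead to the quantity $\|H^{-1}\|\,\mathbb E|\Delta\Phi|^2/n$, which is typically of order $d/n$ for stationary fields.

**The earlier assumptions.** Guth et al. take $E_0=0$ and assume that $\nabla\Phi$ is almost surely bounded. Then $\nabla E_{\theta^\star}$ is almost surely bounded too. Since $E_{\theta^\star}$ is strongly convex, $p(\cdot|x)$ must have bounded support. This excludes all well-specified models and all CSLC targets.

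They also state a failure probability of the form $\exp(-cn\log(tn/\sqrt m))$, which cannot hold. Take $d=m=1$, $\Phi=y^2/2$ and $p\propto(1-y^2)_+^2$, which satisfy their assumptions. For any $r>0$, all samples lie in $[-r,r]$ with probability $p([-r,r])^n$. Their estimate then exceeds $r^{-2}$, and its KL error is arbitrarily large for small $r$. A tail exponential in $n$ is thus the best possible.

For bounded-support targets, part (a) applies but does not have leading constant one. That constant follows from the deterministic bound $\epsilon(\hat\theta)\le\ell(\theta^\star)/\alpha+|H^{-1/2}\nabla_\theta\hat\ell(\theta^\star)|^2/(2\alpha\hat\gamma^2)$ and Hoeffding's inequality, with a remainder that depends on the almost sure bounds.

**The closed-form estimator.** Let $\Theta$ be the set of all parameters satisfying (1), and let $\theta$ satisfy both inequalities with a margin $\zeta>0$. Suppose that $\hat H$ is invertible and put $\hat\omega=\sup_{u\ne0}M(u)^2/\|u\|_{\hat H}^2$. On the event of part (a), the Hessians of $E_{\hat\theta}$ and $E_\theta$ differ by at most $\sqrt{\hat\omega B}$. If this is less than $\zeta$, then $\hat\theta$ is interior to $\Theta$. It therefore equals the unconstrained minimizer used by Guth et al. The same holds in part (b) with $B'$.

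### 2.3 Guarantees without Conditions on the Coarse Variable

Some factor such as $\hat\gamma$ is needed to control $\epsilon(\hat\theta)$. Already in Gaussian linear regression, a rare unseen value of $x$ can carry an arbitrarily large KL error. The factor disappears if we truncate the error, or if we evaluate it at the observed coarse variables:
$$\epsilon_n(\theta)=\frac1n\sum_i\epsilon_{x^i}(\theta).$$
This quantity still integrates over a new $y$, and it equals $\epsilon(\theta)$ when there is no coarse variable.

Define the rate function
$$\mathcal R(\delta)=\frac1\alpha\inf_{\Lambda\ge\beta}\big(\Lambda\delta+\mathbb ER_\Lambda\big).$$
If $\hat\Lambda\le\Lambda$ almost surely, with $\Lambda\ge\beta$, then $\mathcal R(\delta)\le\Lambda\delta/\alpha$. For arbitrary potentials, (2) with $\Lambda=\beta(1+\sqrt{d/\delta})$ gives
$$\mathcal R(\delta)\le\kappa\big(\delta+2\sqrt{d\delta}\big).\tag{3}$$

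**Theorem 2.2 (Arbitrary coarse variables).** *Let $n\ge1$ and $\delta=\epsilon^\star+m/n$.*

*(a) For any target,*
$$\mathbb E\,\epsilon_n(\hat\theta)\le C\,\mathcal R(\delta)+C\kappa\log(2\kappa)\frac mn .$$

*(b) For any CSLC target and any $\tau\in(0,1]$,*
$$\mathbb E\,\epsilon_n(\hat\theta)\le(1+\tau)\frac{\inf_\Theta\ell}\alpha+C\,\mathcal R\Big(\frac mn\Big)+\frac{C\kappa}\tau\log\Big(\frac{2\kappa}\tau\Big)\frac mn .$$

*(c) For any target and a new sample $x$,*
$$\mathbb E\min\big(1,\epsilon_x(\hat\theta)\big)\le C\,\mathcal R(\delta)+C\kappa^2\delta+C\frac{m\log(2n)}n .$$

There is no moment, small-ball or invertibility assumption here. By (a) and (3), the error per coordinate of a well-specified model tends to zero at fixed $\kappa$ as soon as $m=o(nd)$.

Part (c) controls the whole generative model. Coupling the scales one at a time and applying Pinsker's inequality bounds the expected total variation error by the error on $x_J$ plus the sum over scales of the square roots of the bounds in (c).

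### 2.4 Lower Bounds

Koehler et al. (2023) observed that non-smooth potentials degrade score matching. The next theorem quantifies this effect.

**Theorem 2.3 (Sharpness).** *Let $\beta\ge2\alpha$, $\Lambda\ge\beta$, $n\ge1$, $1\le m\le d/2$ and $0\le D\le d/2$. Put $\delta=D+m/n$. There are a model satisfying (1), with no coarse variable, and a target with $\epsilon^\star\le D$, such that $\hat\Lambda\le\Lambda$ and $\hat\gamma\ge1/2$ for every sample, and*
$$\mathbb E\,\epsilon(\hat\theta)\ge\frac c\alpha\min\big(\Lambda\delta,\ \beta\sqrt{d\delta}\big).$$

Integrating Theorem 2.1(a) over $t$ gives the reverse inequality for every model and target with these properties. Over this class, the worst-case risk of score matching is therefore, up to universal constants,
$$\min\left\{\frac\Lambda\alpha\Big(D+\frac mn\Big),\ \ \kappa\sqrt{d\Big(D+\frac mn\Big)}\right\}.$$
In particular, the factor multiplying the KL approximation error cannot be removed. Theorem 2.2(a) is sharp up to its factor $\log(2\kappa)$.

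## 3 Wavelet Models Learned from One Image

We now bound $\hat\gamma$ and $\hat\Lambda$ for translation-invariant models, uniformly in the image size. Proofs are in Appendix B.

### 3.1 Local Energies

Let $z=G^{\mathrm T}x+\bar G^{\mathrm T}y$ be a periodic $L\times L$ image. The orthonormal rows of $\bar G$ are the translates, along a fixed sublattice, of finitely many compactly supported wavelets or wavelet packets. Thus $d$ is proportional to $L^2$.

We call a model *local* if $\Phi(z)$ is the sum over all positions of a function $\phi$ of a fixed-size patch of $z$. The function $\phi$ is $C^2$, has bounded Hessians, and does not depend on $L$. For a set $W$ of wavelets, let $\bar G_W$ consist of the corresponding rows of $\bar G$.

**Definition 3.1.** A local model is *locally identifiable* if there is a fixed finite set $W$ of wavelets with the following property. For all large $L$, every $u\ne0$ and every image $\zeta$, the function $h\mapsto F_u(\zeta+\bar G_W^{\mathrm T}h)$ is not constant.

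**Proposition 3.1 (Scalar potentials).** *Let $F_\theta(z)=\frac12z^{\mathrm T}Kz+\sum_iv(z[i])$. Here $K$ is a symmetric convolution of fixed finite range, $v$ lies in a finite-dimensional space of compactly supported $C^2$ functions, and $\theta$ lists the coordinates of $(K,v)$ in a basis. This model is locally identifiable for Haar wavelets.*

### 3.2 Guarantees Uniform in the Image Size

**Theorem 3.1 (One image suffices).** *Consider a locally identifiable model and a CSLC target with $\mathbb E|z|^2\le\sigma^2d$. For every $\eta\in(0,1)$ there are constants $A$ and $L_0$, depending only on $\eta,\alpha,\beta,\sigma,\phi$ and the wavelets, with the following property. For all $L\ge L_0$, $n\ge1$ and $\theta\in\Theta$, with probability at least $1-\eta$,*
$$\epsilon(\hat\theta)\le A\Big(\epsilon(\theta)+\frac1n\Big),\qquad|\hat\theta-\theta|^2\le\frac Ad\Big(\epsilon(\theta)+\frac1n\Big).$$

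For a well-specified model and $n=1$, the KL error of the whole conditional distribution stays bounded as the image grows. The parameters are recovered at rate $d^{-1/2}$. Only a second moment of the coarse field is used, so this field may be critical or a mixture of phases.

## 4 Discussion

The statistical cost of score matching in CSLC exponential families is set by the condition number of the energy and the roughness of the potentials. When both are bounded, it attains the parametric rate and competes with the best KL approximation. For local models this holds from a single image.

Several questions remain. We do not know whether the factor $\log(2\kappa)$ in Theorem 2.2(a) is necessary, and we do not claim that Theorem 2.2(c) is sharp. The lower bound concerns score matching, and other estimators may do better. The constant in Theorem 3.1 comes from a compactness argument. Finally, as in the theorem of Guth et al., Hessians must be bounded, so the quartic potential of the $\varphi^4$ model has to be modified at large amplitudes.

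## Appendix A. Proofs of Section 2

We use the following standard facts (Bakry et al., 2014). Let $\mu=e^{-U}$ be a probability density with $\nabla^2U\succeq a\,\mathrm{Id}$ and $a>0$.

- A 1-Lipschitz function has variance at most $1/a$. It deviates from its mean by more than $\sqrt{2s/a}$ with probability at most $2e^{-s}$.
- Talagrand's inequality holds: $W_2^2(\rho,\mu)\le\frac2a\mathrm{KL}(\rho\|\mu)$ for all $\rho$.

We also use that the unit ball and the unit sphere of a seminorm on $\mathbb R^m$ have $\varepsilon$-nets of size at most $(1+2/\varepsilon)^m$. For each seminorm to which we apply this, a null direction $u$ has $\nabla f_u\equiv0$ in the notation below, so such directions can be quotiented out.

**Reduction to one sample.** Condition on $x^1,\dots,x^n$ and let $Y=(y^1,\dots,y^n)\in\mathbb R^{nd}$. Let $P$ be its law under the target, and $P_\theta=e^{-V_\theta}$ its normalized density under the model. Put
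$$f_u(Y)=\sum_iF_u(x^i,y^i),\qquad\|u\|_Y^2=|\nabla f_u(Y)|^2=n\|u\|_{\hat H}^2,\qquad\|u\|_\mu^2=\mathbb E_\mu|\nabla f_u|^2 .$$
All Hessians are block diagonal. Hence $\|\nabla^2f_u\|_{\rm op}\le M(u)$, and $V_\theta$ satisfies (1) for $\theta\in\Theta$. The set $\mathcal K=\{u:M(u)\le\beta\}$ contains $\Theta-\Theta$.

For a density $\mu=e^{-U}$, write $\mathcal L_\mu f=\Delta f-\nabla U\cdot\nabla f$. Throughout, $T=m+t$.

### A.1 Proof of Theorem 2.1

We use three lemmas, proved in Section A.4. The first bounds the noise of score matching by an offset process, in the sense of Liang et al. (2015). It does not need log-concavity.

**Lemma A.1 (Noise bound).** *Let $Q=e^{-V}$ with $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\beta$. Let $\Lambda\ge\beta$ and*
$$S=\sup_{u\in\mathcal K}\Big\{\mathcal L_Qf_u(Y)-\tfrac18\|u\|_Y^2\Big\}.$$
*Then $Q\big(S-nR_\Lambda>C\Lambda(m+t)\big)\le e^{-t}$ for all $t\ge0$.*

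**Lemma A.2 (Change of measure).** *Let $P\ll Q$, and let $X$ satisfy $Q(X>a_0+a_1t)\le e^{-t}$ for all $t\ge0$, with $a_1>0$. Then*
$$P\Big(X>a_0+2a_1\big(t+1+\log\tfrac{dP}{dQ}\big)\Big)\le e^{-t}.$$
*Moreover $\mathbb E_P\big(\log\frac{dP}{dQ}\big)_+\le\mathrm{KL}(P\|Q)+1$.*

**Lemma A.3 (Perturbed log-Sobolev inequality).** *Let $Q=e^{-V}$ and $Q'=e^{-V'}$ be probability densities whose potentials satisfy (1), and let $g=V'-V$. For all laws $\rho$, $P$ and all $\tau\in(0,1]$,*
$$\mathrm{KL}(\rho\|Q')\le\frac{1+\tau}{2\alpha}\mathbb E_\rho|\nabla g|^2+\frac{2\kappa}\tau\mathrm{KL}(\rho\|Q),\tag{4}$$
$$\mathrm{KL}(P\|Q')\le\frac{1+2\tau}{2\alpha}\mathbb E_\rho|\nabla g|^2+\frac{6\kappa}\tau\big(\mathrm{KL}(P\|Q)+\mathrm{KL}(\rho\|Q)\big).\tag{5}$$

Fix $\theta\in\Theta$ and a reference law $Q=e^{-V}$ as in Lemma A.1. Write $\hat u=\hat\theta-\theta$ and $g_\theta=V_\theta-V$. Optimality of $\hat\theta$ along the segment to $\theta$ gives $\nabla V_{\hat\theta}\cdot\nabla f_{\hat u}\le\Delta f_{\hat u}$ at $Y$. Equivalently, $\nabla g_{\hat\theta}\cdot\nabla f_{\hat u}\le\mathcal L_Qf_{\hat u}$. Since $\nabla g_{\hat\theta}=\nabla g_\theta+\nabla f_{\hat u}$ and $\hat u\in\mathcal K$,
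$$\tfrac78\|\hat u\|_Y^2+\nabla g_\theta(Y)\cdot\nabla f_{\hat u}(Y)\le S.\tag{6}$$

*Part (a).* Take $Q=P_\theta$, so that $g_\theta=0$. Lemmas A.1 and A.2 give, with $P$-probability at least $1-e^{-t}$,
$$S\le nR_\Lambda+C\Lambda\big(m+t+n\hat\epsilon(\theta)\big).\tag{7}$$
With (6), this proves $\|\hat u\|_{\hat H}^2\le B$. The bound $\mathbb E\hat\epsilon(\theta)\le\epsilon(\theta)+1/n$ is the last claim of Lemma A.2.

Now fix the training data. For each $x$, apply (4) with $\tau=1$ to $\rho=p(\cdot|x)$, $Q=p_\theta(\cdot|x)$ and $Q'=p_{\hat\theta}(\cdot|x)$. Averaging over $x$ gives
$$\epsilon(\hat\theta)\le2\kappa\,\epsilon(\theta)+\hat u^{\mathrm T}H\hat u/\alpha .$$
Finally $\hat u^{\mathrm T}H\hat u\le B/\hat\gamma$.

*Part (b).* Take $Q=P$ and $\theta=\theta^\star$. The absolute value of the cross term in (6) is
$$n\,|\hat b\cdot H^{1/2}\hat u|\le n\,|\hat b|\,\|\hat u\|_{\hat H}/\sqrt{\hat\gamma}.$$
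Lemma A.1 and Young's inequality give $\|\hat u\|_{\hat H}^2\le B'$. Since $\theta^\star$ minimizes the quadratic $\ell$, we have $\mathbb Eb=0$ and $\ell(\hat\theta)=\ell(\theta^\star)+\frac12\hat u^{\mathrm T}H\hat u$. We conclude with $\epsilon(\hat\theta)\le\ell(\hat\theta)/\alpha$. ∎

### A.2 Proof of Theorem 2.2

The next lemma, proved in Section A.4, bounds a KL divergence by the score error at one random point, uniformly over the model.

**Lemma A.4 (Empirical log-Sobolev inequality).** *Let $Q=e^{-V}$ with $V$ satisfying (1), and let $\mathrm{KL}(P\|Q)<\infty$. Fix $\theta\in\Theta$, $\tau\in(0,1]$ and $t\ge0$. With $Q$-probability at least $1-e^{-t}$, every $\theta'\in\Theta$ satisfies*
$$\mathrm{KL}(P\|P_{\theta'})\le\frac{1+5\tau}{2\alpha}|\nabla g_{\theta'}(Y)|^2+\frac{\|\theta'-\theta\|_Y^2}{4\alpha}+\frac{C\kappa}\tau\Big(\mathrm{KL}(P\|Q)+m\log\frac{2\kappa}\tau+t\Big).$$

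Expanding the square and using (6) gives
$$|\nabla g_{\hat\theta}(Y)|^2\le|\nabla g_\theta(Y)|^2+2S-\tfrac34\|\hat u\|_Y^2.$$
Apply Lemma A.2 to the supremum over $\theta'$ of the left side minus the first two terms in Lemma A.4. Take $\theta'=\hat\theta$ and integrate over $t$. The negative term above absorbs $\|\hat u\|_Y^2/(4\alpha)$, so
$$\mathbb E_P\mathrm{KL}(P\|P_{\hat\theta})\le\frac{1+5\tau}{2\alpha}\mathbb E_P|\nabla g_\theta|^2+\frac6\alpha\mathbb E_PS+\frac{C\kappa}\tau\Big(\mathrm{KL}(P\|Q)+m\log\frac{2\kappa}\tau\Big).\tag{8}$$
Similarly, Lemmas A.1 and A.2 give
$$\mathbb E_PS\le n\,\mathbb E_PR_\Lambda+C\Lambda\big(m+\mathrm{KL}(P\|Q)\big).\tag{9}$$
Recall that $\mathrm{KL}(P\|P_{\theta'})=n\epsilon_n(\theta')$.

*Part (a).* We may assume $\epsilon^\star<\infty$. Choose $\theta$ with $\epsilon(\theta)\le\delta$, and take $Q=P_\theta$ and $\tau=1$. Average (8) and (9) over the $x^i$ and optimize $\Lambda$. The result follows because $\kappa\delta\le\mathcal R(\delta)$.

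*Part (b).* Take $Q=P$ and replace $\tau$ by $\tau/5$. After averaging, $\mathbb E|\nabla g_\theta|^2=2n\ell(\theta)$. Optimize $\Lambda$ and $\theta$.

*Part (c).* Choose $\theta$ and $Q$ as in part (a), and let $H_x=\mathbb E_{p_\theta(\cdot|x)}[\nabla\Phi\nabla\Phi^{\mathrm T}]$. Inequality (5) with $\rho=Q=p_\theta(\cdot|x)$ and $\tau=1$ gives
$$\epsilon_x(\hat\theta)\le6\kappa\,\epsilon_x(\theta)+\tfrac3{2\alpha}\hat u^{\mathrm T}H_x\hat u.\tag{10}$$

The sets $\{x:u^{\mathrm T}H_xu>s\}$ are defined by one quadratic inequality in the $m+1$ parameters $(u,s)$. Their VC dimension is thus at most $Cm$ (Goldberg and Jerrum, 1995). By the relative deviation bound (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-e^{-t}$, the probability of each such set is at most twice its empirical frequency plus $C(m\log(2n)+t)/n$. Integrating over $s\in[0,\alpha]$ and then over $t$,
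$$\mathbb E\min\Big(1,\frac{\hat u^{\mathrm T}H_x\hat u}\alpha\Big)\le\frac{2\,\mathbb E\|\hat u\|_Q^2}{n\alpha}+C\frac{m\log(2n)}n.\tag{11}$$

By Lemma A.6 below, $\sup_{\mathcal K}(\|u\|_Q^2-8\|u\|_Y^2)\le C\kappa\beta T$ with $Q$-probability at least $1-e^{-t}$. Lemma A.2, (6) and (9) then give
$$\mathbb E\|\hat u\|_Q^2\le Cn\big((\Lambda+\kappa\beta)\delta+\mathbb ER_\Lambda\big).$$
Insert this into (11), use (10), and optimize $\Lambda$. ∎

### A.3 Proof of Theorem 2.3

Each parameter will couple a shift of weakly confined coordinates with a fast oscillation of other coordinates. The oscillation is almost invisible in KL divergence, but it corrupts the estimate of the shift.

**Construction.** Set
$$k=\Big\lfloor\frac d{2m}\Big\rfloor,\quad\bar\beta=\frac{\alpha+\beta}2,\quad h=\frac{\beta-\alpha}2,\quad\Lambda'=\min\Big(\Lambda,\beta\sqrt{\frac d\delta}\Big),\quad a^2=\frac{h^2}{\Lambda'},\quad\varepsilon^2=\frac Dd .$$
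Then $d/4\le mk\le d/2$ and $\beta/4\le h\le\beta/2$. Assign to each parameter $\theta_l$ its own $k$ pairs of coordinates $(s,w)$. Each pair has energy
$$\frac\alpha2s^2+\frac{\bar\beta}2w^2+\theta_l\Big(as+\frac h{\omega^2}\cos\omega w\Big),$$
where the frequency $\omega$ will be large. Condition (1) holds on $\Theta=[-1,1]^m$.

Under the target all coordinates are independent. Each $s$ is $\mathcal N(0,1/\alpha)$, and each $w$ has density proportional to $e^{-\bar\beta w^2/2}(1+\varepsilon\cos\omega w)$. Unused coordinates are $\mathcal N(0,1/\alpha)$ under both the target and the model.

**Hypotheses.** As $\omega\to\infty$, the $\chi^2$ divergence of the law of $w$ from $\mathcal N(0,1/\bar\beta)$ tends to $\varepsilon^2/2$. It is exactly zero if $D=0$. Hence $\epsilon(0)\le D$ for large $\omega$. For $\omega\ge h/a$, the matrices $\hat H$ and $H$ are diagonal with entries in $[ka^2,2ka^2]$, so $\hat\gamma\ge1/2$. Also $\|\nabla^2F_u\|_F^2\le kh^2|u|^2$, so $\hat\Lambda\le h^2/a^2\le\Lambda$.

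**Risk.** The loss separates over the parameters. Write $\langle\cdot\rangle$ for the average over the $nk$ observed pairs attached to $\theta_l$. Then $\hat\theta_l$ is the projection onto $[-1,1]$ of
$$-\frac{\langle\alpha as+h\cos\omega w-\bar\beta h\omega^{-1}w\sin\omega w\rangle}{a^2+h^2\omega^{-2}\langle\sin^2\omega w\rangle}.$$
By the Riemann–Lebesgue lemma, $\omega w$ modulo $2\pi$ converges in law to an angle $\varphi$ with density $(1+\varepsilon\cos\varphi)/2\pi$. Therefore
$$\mathbb E\hat\theta_l^2\to\mathbb E\min(1,X^2),\qquad X=a^{-2}\langle\alpha as+h\cos\varphi\rangle .$$
Since $\mathbb E\cos\varphi=\varepsilon/2$ and $\mathrm{Var}(\cos\varphi)\ge1/4$,
$$\mathbb EX^2\ge\frac{h^2}{4a^4}\Big(\varepsilon^2+\frac1{nk}\Big)\ge\frac{\Lambda'^2\delta}{\beta^2d},$$
and the last quantity is at most $1$.

The variable $X$ is the sum of a constant, a Gaussian, and an independent average of centered i.i.d. variables bounded by four times their standard deviation. Hence $\mathbb EX^4\le C(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb E\min(1,X^2)\ge c\Lambda'^2\delta/(\beta^2d)$.

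The $s$-coordinates alone contribute $\frac{ka^2}{2\alpha}\sum_l\hat\theta_l^2$ to $\epsilon(\hat\theta)$. For large $\omega$, we obtain
$$\mathbb E\epsilon(\hat\theta)\ge c\,\frac{mk\,h^2}{\alpha\Lambda'}\cdot\frac{\Lambda'^2\delta}{\beta^2d}\ge c\,\frac{\Lambda'\delta}\alpha.\qquad∎$$

### A.4 Proofs of the Lemmas

We need two further facts. The first is a change-of-variables bound whose Gaussian case is classical (Üstünel and Zakai, 2000).

**Lemma A.5.** *Let $\mu=e^{-U}$ with $\nabla^2U\preceq\beta'\,\mathrm{Id}$, and let $f\in C^2$ with $\|\nabla^2f\|_{\rm op}\le1/2$. Then*
$$\mathbb E_\mu\exp\Big(\mathcal L_\mu f-\|\nabla^2f\|_F^2-\tfrac{\beta'}2|\nabla f|^2\Big)\le1 .$$

*Proof.* The map $y\mapsto y+\nabla f(y)$ is a $C^1$ diffeomorphism, so
$$1=\int\det(\mathrm{Id}+\nabla^2f)\,e^{-U(y+\nabla f)}\,dy.$$
Apply $\log(1+s)\ge s-s^2$, valid for $|s|\le1/2$, to the eigenvalues of $\nabla^2f$. Then use $U(y+\nabla f)\le U(y)+\nabla U\cdot\nabla f+\frac{\beta'}2|\nabla f|^2$. ∎

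**Lemma A.6.** *Let $Y\sim\mu=e^{-U}$ with $\nabla^2U\succeq a\,\mathrm{Id}$. With probability at least $1-e^{-t}$, every $u$ satisfies*
$$\big|\,\|u\|_Y-\|u\|_\mu\big|\le\tfrac12\|u\|_\mu+CM(u)\sqrt{T/a}.$$

*Proof.* Let $s=t+\log(2\cdot15^m)$ and $r=(1+\sqrt{2s})/\sqrt a$. The function $y\mapsto|\nabla f_u(y)|$ is $M(u)$-Lipschitz. By the variance bound, its mean is within $M(u)/\sqrt a$ of $\|u\|_\mu$. So for fixed $u$, we have $\big|\|u\|_Y-\|u\|_\mu\big|\le rM(u)$ with probability at least $1-2e^{-s}$.

Take a union bound over a $1/7$-net of the unit sphere of $\nu(u)=\|u\|_\mu+7rM(u)$. On the net, the difference is at most $1/7$ and $\|u\|_Y\le1$. It follows that $\|u\|_Y\le\frac76\nu(u)$ for all $u$. On the whole sphere, the difference is therefore at most $\frac17+\frac16+\frac17<\frac12$. Homogeneity concludes the proof. ∎

**Proof of Lemma A.1.** We condition on a noisy copy of $Y$, as in stochastic localization (Eldan, 2013) and proximal sampling (Lee et al., 2021). Conditioning on subsets of spins plays a similar role in Dagan et al. (2021).

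Let $Z=Y+\xi/\sqrt{2\beta}$, with $\xi$ an independent standard Gaussian vector. Given $Z$, the law of $Y$ is $\mu\propto\exp(-V(y)-\beta|y-Z|^2)$. Its potential has Hessian between $\beta\,\mathrm{Id}$ and $3\beta\,\mathrm{Id}$, and
$$\mathcal L_Qf_u(Y)=\mathcal L_\mu f_u(Y)-\sqrt{2\beta}\,\xi\cdot\nabla f_u(Y).\tag{12}$$
We define three events, each failing with probability at most $e^{-t}/3$.

*First event.* Given $Y$, the vectors $\nabla f_u(Y)$ span a space of dimension at most $m$. The event is that the projection of $\xi$ on this space has norm at most $C\sqrt T$. It implies, for all $u$,
$$\sqrt{2\beta}\,|\xi\cdot\nabla f_u(Y)|\le\tfrac1{16}\|u\|_Y^2+C\beta T.\tag{13}$$

*Second event.* Let $A\ge2$ be a large universal constant and $r_k=2^kA\sqrt{\Lambda T}$ for $k\ge0$. Lemma A.6, applied given $Z$, yields
$$\tfrac12\|u\|_\mu-\tfrac14r_0\le\|u\|_Y\le\tfrac32\|u\|_\mu+\tfrac14r_0\quad\text{for all }u\in\mathcal K.\tag{14}$$

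*Third event.* The set $\mathcal K_k=\{u\in\mathcal K:\|u\|_\mu\le r_k\}$ is the unit ball of a seminorm that depends only on $Z$. Choose a $1/2$-net of it with at most $5^m$ points. For each net point $u$, apply Lemma A.5 to $f_u/(A\Lambda)$, and then Markov's inequality. Since $\sum_k5^me^{-4^{k+1}T}\le e^{-t}/3$, we get for all $k$ and all net points
$$\mathcal L_\mu f_u(Y)\le\frac{\|\nabla^2f_u(Y)\|_F^2+\frac32\beta\|u\|_Y^2}{A\Lambda}+\frac{4r_k^2}A.\tag{15}$$

Suppose that all three events hold. By (14), $\|u\|_Y\le2r_k$ on $\mathcal K_k$. By the definition of $R_\Lambda$, we have $\|\nabla^2f_u(Y)\|_F^2\le\Lambda(\|u\|_Y^2+nR_\Lambda)$ on $\mathcal K$. The right side of (15) is thus at most $(14r_k^2+nR_\Lambda)/A$. Since $\mathcal L_\mu f_u(Y)$ is linear in $u$, its supremum over $\mathcal K_k$ is at most twice this value.

For $u\in\mathcal K$, take the smallest $k$ with $u\in\mathcal K_k$. If $k\ge1$, then $\|u\|_\mu>r_k/2\ge r_0$, and (14) gives $r_k\le8\|u\|_Y$. In all cases $r_k^2\le r_0^2+64\|u\|_Y^2$, so
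$$\mathcal L_\mu f_u(Y)\le28A\Lambda T+\frac{1792}A\|u\|_Y^2+nR_\Lambda .$$
Take $A\ge16\cdot1792$ and combine with (12) and (13). ∎

**Proof of Lemma A.2.** The tail bound gives $\mathbb E_Qe^{(X-a_0)/2a_1}\le2$. Hence
$$\mathbb E_P\exp\Big(\frac{X-a_0}{2a_1}-\log\frac{dP}{dQ}\Big)\le2,$$
and Markov's inequality gives the first claim. For the second, $P(\log\frac{dP}{dQ}<-s)\le e^{-s}$, so the negative part of $\log\frac{dP}{dQ}$ has mean at most $1$. ∎

**Proof of Lemma A.3.** We adapt the argument of Bobkov and Ledoux (2000). We may assume that the divergences on the right are finite, so that all laws have second moments.

Let $s=\tau/(2\kappa)$ and $c_s=\frac1{2(\alpha-s\beta)}\le\frac{1+\tau}{2\alpha}$. Put $\psi=g-c_s|\nabla g|^2$. The upper Hessian bound on $V$ and the lower bound on $V'$ give, for all $y$ and $v$,
$$(1-s)V(y)-s\psi(y)+sV'(y+v)-V(y+sv)\ge s\Big(c_s|\nabla g(y)|^2+\nabla g(y)\cdot v+\frac{\alpha-s\beta}2|v|^2\Big)\ge0 .$$
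This is the hypothesis of the Prékopa–Leindler inequality with weights $(1-s,s)$, which yields
$$\Big(\int e^{-V+s\psi/(1-s)}\Big)^{1-s}\Big(\int e^{-V'}\Big)^s\le\int e^{-V}.$$
Thus $\mathbb E_Qe^{s\psi/(1-s)}\le1$. The variational formula for relative entropy gives $\mathbb E_\rho\psi\le\frac{1-s}s\mathrm{KL}(\rho\|Q)$. Since $\mathrm{KL}(\rho\|Q')=\mathrm{KL}(\rho\|Q)+\mathbb E_\rho g$, inequality (4) follows.

For (5), the bound $\nabla^2g\preceq\beta\,\mathrm{Id}$ and Young's inequality give
$$g(y')-g(y)\le\frac\tau{2\alpha}|\nabla g(y)|^2+\frac\beta\tau|y'-y|^2 .$$
Integrate against an optimal coupling of $y\sim\rho$ and $y'\sim P$. Talagrand's inequality for $Q$ gives $W_2^2(\rho,P)\le\frac4\alpha(\mathrm{KL}(\rho\|Q)+\mathrm{KL}(P\|Q))$. Now write
$$\mathrm{KL}(P\|Q')=\mathrm{KL}(P\|Q)+\mathbb E_\rho g+(\mathbb E_Pg-\mathbb E_\rho g),$$
and bound $\mathbb E_\rho g\le\mathrm{KL}(\rho\|Q')$ by (4). ∎

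**Proof of Lemma A.4.** For fixed $\theta'$ and $s\ge0$, the inequality
$$\mathrm{KL}(P\|P_{\theta'})\le\frac{1+2\tau}{2\alpha}|\nabla g_{\theta'}(Y)|^2+\frac{6\kappa}\tau\big(\mathrm{KL}(P\|Q)+s\big)\tag{16}$$
fails on a set $\mathcal B$ with $Q(\mathcal B)\le e^{-s}$. Indeed, if $Q(\mathcal B)>0$, apply (5) with $\rho=Q(\cdot|\mathcal B)$, as in Marton (1986). Since $\mathrm{KL}(\rho\|Q)=-\log Q(\mathcal B)$, this gives $s\le-\log Q(\mathcal B)$.

Let $\nu(u)=\|u\|_Q+M(u)\sqrt{T/\alpha}$ and $r=\sqrt{\beta T}$. By Lemma A.6, with probability at least $1-e^{-t}/2$,
$$\|u\|_Y\le C\nu(u)\quad\text{and}\quad\nu(u)\le C\big(\|u\|_Y+\sqrt\kappa\,r\big)\quad\text{for all }u\in\mathcal K.\tag{17}$$

For each $k\ge0$, cover $\{\theta'\in\Theta:\nu(\theta'-\theta)\le2^kr\}$ by at most $(3\cdot2^k)^m$ subsets of $\nu$-diameter at most $2r$. On each subset, $\mathrm{KL}(P\|P_{\theta'})$ is bounded, by (5) with $\rho=Q$. Choose a representative at which it is within $1$ of its supremum. Apply (16) to these representatives with
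$$s_k=t+(k+2)\log2+m\log(3\cdot2^k)\le C(T+mk).$$
The total failure probability is at most $e^{-t}/2$.

Given $\theta'\in\Theta$, let $u=\theta'-\theta$ and let $k\ge0$ be the smallest index with $\nu(u)\le2^kr$. Let $\theta''$ be the representative of a subset containing $\theta'$ at that level. By (17), $\|\theta''-\theta'\|_Y\le Cr$, so
$$|\nabla g_{\theta''}(Y)|^2\le(1+\tau)|\nabla g_{\theta'}(Y)|^2+C\beta T/\tau.$$
Using $\mathrm{KL}(P\|P_{\theta'})\le\mathrm{KL}(P\|P_{\theta''})+1$ and (16),
$$\mathrm{KL}(P\|P_{\theta'})\le\frac{1+5\tau}{2\alpha}|\nabla g_{\theta'}(Y)|^2+\frac{C\kappa}\tau\big(\mathrm{KL}(P\|Q)+T+mk\big).$$

By (17) again, $4^k\le C\kappa(1+\|u\|_Y^2/r^2)$. For $\lambda\in(0,1]$ and $s\ge0$, we have $\log(1+s)\le\log(1/\lambda)+\lambda s$. Hence
$$mk\le m\log(C\kappa/\lambda)+\lambda\|u\|_Y^2/\beta .$$
Taking $\lambda$ to be a small universal multiple of $\tau$ proves the lemma. ∎

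## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.1

Haar wavelets span the images that sum to zero on each $2\times2$ block. Let $W$ contain the wavelets of one block and of all blocks within the range of $K$ from it. Suppose that $h\mapsto F_u(\zeta+\bar G_W^{\mathrm T}h)$ is constant, where $u$ corresponds to $(K,v)$.

The scalar potential is bounded, so the quadratic part in $h$ vanishes. By polarization, translation invariance and finite range, $\psi^{\mathrm T}K\psi'=0$ for all $\psi,\psi'$ in the span of the Haar wavelets.

Take $\psi=\mathbf 1_{a+e_1}-\mathbf 1_a$ with $a_1$ even, and $\psi'=\mathbf 1_{a'}-\mathbf 1_{a'-e_2}$ with $a'_2$ odd. The difference $i=a-a'$ is arbitrary. The kernel $k$ of $K$ therefore satisfies
$$k(i+e_1+e_2)-k(i+e_1)-k(i+e_2)+k(i)=0\quad\text{for all }i.$$
For large $L$, the kernel vanishes on a whole row and a whole column, so $k=0$.

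It follows that $\sum_{i=1}^4v(\zeta_i+h_i)$ is constant on $\{\sum_ih_i=0\}$, where $\zeta_1,\dots,\zeta_4$ are the pixels of one block. Take $h=(s,R-s,R,-2R)$ and let $R\to\infty$. Then $v(\zeta_1+s)$ is constant in $s$. Hence $v=0$ and $u=0$. ∎

### B.2 Proof of Theorem 3.1

Here $A$ and $a$ denote positive constants that depend only on the quantities listed in the theorem.

**Upper bounds.** Since $\phi$ is local and has bounded Hessians,
$$M(u)\le A|u|,\qquad|\nabla F_u|^2\le A(d+|z|^2)|u|^2.$$
Thus $H\preceq Ad\,\mathrm{Id}$. By Markov's inequality, with probability at least $1-\eta/4$,
$$\frac1n\sum_i\mathbb E\big[|z|^2\,\big|\,x^i\big]\le4\sigma^2d/\eta.\tag{18}$$
Fix coarse variables satisfying (18).

**Lower bound on one window.** We condition outside a window, as Smedira et al. (2026) do for cliques. Let $W_j$ be the translates of $W$ along the sublattice. There are at least $ad$ of them, and each wavelet belongs to at most $|W|$ of them. The partial gradient $\nabla_{W_j}F_u$ depends only on $z$ restricted to a translate $\Pi_j$ of a fixed patch $\Pi$. For $\zeta\in\mathbb R^\Pi$, define the matrix $\Gamma(\zeta)$ by
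$$u^{\mathrm T}\Gamma(\zeta)u=\Big(\frac\alpha{2\pi}\Big)^{|W|/2}\int\big|\nabla_WF_u(\zeta+\bar G_W^{\mathrm T}h)\big|^2e^{-\beta|h|^2/2}\,dh .$$
For large $L$, it does not depend on $L$. It is continuous in $\zeta$ by dominated convergence, and positive definite by local identifiability.

Condition on $x$ and on the coordinates of $y$ outside $W_j$. The law of $y_{W_j}$ has a potential satisfying (1). Let $y^\circ$ be its mode. Its density at $y^\circ+h$ is at least $(\alpha/2\pi)^{|W|/2}e^{-\beta|h|^2/2}$. Integration by parts gives $\mathbb E|y_{W_j}-y^\circ|^2\le|W|/\alpha$.

Let $\zeta_j$ be the restriction to $\Pi_j$ of the image in which $y_{W_j}$ is replaced by $y^\circ$. Then
$$\mathbb E\big[|\nabla_{W_j}F_u|^2\,\big|\,x\big]\ge\mathbb E\big[u^{\mathrm T}\Gamma(\zeta_j)u\,\big|\,x\big],\qquad\mathbb E\big[|\zeta_j|^2\,\big|\,x\big]\le2\,\mathbb E\big[|z_{\Pi_j}|^2\,\big|\,x\big]+\frac{2|W|}\alpha .$$

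**Summing over windows.** By (18), the average of $\mathbb E[|\zeta_j|^2|x^i]$ over $i$ and $j$ is bounded by a constant. Hence there is a constant $\varrho$ such that the average of $\mathbb P(|\zeta_j|\le\varrho\,|\,x^i)$ is at least $1/2$. By compactness, $\Gamma\succeq a\,\mathrm{Id}$ on the ball of radius $\varrho$. Summing over $i$ and $j$ gives
$$\|u\|_P^2\ge a\,nd\,|u|^2.$$

**Conclusion.** Lemma A.6 with $\mu=P$ gives, with probability at least $1-\eta/4$,
$$\|u\|_Y\ge\big(\tfrac12\sqrt{a\,nd}-A\big)|u|\quad\text{for all }u.$$
For $L\ge L_0$ this implies $\hat H\succeq ad\,\mathrm{Id}$, and so $\hat\gamma\ge a$. Since $\|\nabla^2F_u\|_F^2\le dM(u)^2$, it also implies $\hat\Lambda\le\Lambda$ for a deterministic constant $\Lambda\ge\beta$. Thus $R_\Lambda=0$.

Apply Theorem 2.1(a) with this $\Lambda$ and $t=\log(4/\eta)$. By Markov's inequality, $\hat\epsilon(\theta)\le\frac4\eta(\epsilon(\theta)+1/n)$ with probability at least $1-\eta/4$. On the intersection of the four events, $B\le A(\epsilon(\theta)+1/n)$, and both claims follow. ∎
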